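# Closed leaves of locally reproducible maps: from quasi-variational to variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local reproducibility, introduced by Aussel and Chaipunya, turns a quasi-variational inequality into a variational inequality near each feasible point. We ask whether these local problems ever assemble into one variational inequality on a closed convex set, which we call a closed leaf. In a reflexive Banach space, we prove that a closed leaf exists whenever the constraint map is lower semicontinuous, has closed convex values with nonempty interior, and has a nonempty closed bounded fixed point set. No compactness or self-map condition is needed, and the statement characterizes reflexivity. In finite dimension the interior condition can be dropped. We deduce existence results, a sharp topological lower bound on the number of solutions, and a reduction of generalized Nash games to ordinary ones. We also prove a global error bound for strongly monotone problems.

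## 1 Introduction

Since the work of Chan and Pang [9], existence theorems for quasi-variational inequalities have mostly rested on fixed point arguments. Typically, the constraint map $K$ sends a convex set into itself, and compactness is combined with continuity of $K$. See Aussel and Cotrina [4] for quasimonotone operators, and Kanzow and Steck [15, Theorem 4.4] for weakly Mosco-continuous self-maps of a weakly compact convex set. Upper semicontinuity of $K$ can be avoided by selection techniques [7, 10]. For non-self maps one usually turns to projected solutions [8].

A different approach is due to Aussel and Sagratella [6]. They call $K$ *reproducible* if $K(z)=K(x)$ whenever $x,z\in K(x)$. For such a map and any fixed point $x$, the solutions of the variational inequality on $K(x)$ solve the quasi-variational inequality. Aussel and Chaipunya [3] require the equality only within a neighbourhood $U_x$ of each fixed point. They show that the local solutions are then those of the variational inequalities on the sets $K(x)\cap U_x$.

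These sets are in general not closed, so all the local problems may be unsolvable. In particular, the existence statement [3, Theorem 4.3] needs further hypotheses, as $K\equiv\mathbb R$ and $T\equiv1$ already show. Example 3.2 below shows that compactness and continuity do not suffice to repair it. This suggests the following question.

> Does local reproducibility force the existence of a closed convex set, independent of the operator, on which the quasi-variational inequality is an ordinary variational inequality?

Our main result, Theorem 3.1, gives a positive answer for lower semicontinuous maps with solid convex values and a closed bounded fixed point set. This set need not be convex, connected or weakly closed, and the neighbourhoods $U_x$ may be arbitrarily small. To our knowledge, such a reduction was previously available only under global conditions such as that of [6]. The resulting existence theorems do not contain those quoted above, since local reproducibility is a real restriction. They show that it can replace the self-map, compactness and weak continuity assumptions together.

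Two classical ideas enter the proof. We locate a point of the desired set by adapting Asplund's differentiability argument for farthest points [1]. We then grow a convex set from that point, in the spirit of the local-to-global convexity theorems of Tietze, Nakajima and Klee [17] and of van Heijenoort [20]. Those theorems assume closedness or completeness of the locally convex object, which is the property we have to prove.

Section 2 fixes the notation. Section 3 contains the main theorem and examples on its assumptions. Existence and multiplicity are treated in Section 4, stability in Section 5, and generalized Nash games in Section 6.

## 2 Preliminaries and notations

Throughout, $X$ is a real Banach space with dual $X^*$. Topological terms refer to the norm unless stated otherwise. Open and closed balls are written $B(x,\rho)$ and $\bar B(x,\rho)$. A set is *solid* if its interior is nonempty. Two sets *agree near* $x$ if they have the same intersection with some neighbourhood of $x$. A set is *locally convex* if it agrees with a convex set near each of its points.

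Let $K:X\rightrightarrows X$ and $T:X\rightrightarrows X^*$, and put
$$F:=FP(K)=\{x\in X: x\in K(x)\}.$$
We use the solution sets of [3]:

- $SQVI(T,K)$ consists of the $x\in F$ for which some $x^*\in T(x)$ satisfies $\langle x^*,y-x\rangle\ge0$ for all $y\in K(x)$;
- $LMQVI(T,K)$ consists of the $x\in F$ having a neighbourhood $U$ such that $\langle y^*,y-x\rangle\ge0$ for all $y\in K(x)\cap U$ and $y^*\in T(y)$.

When $K\equiv C$, these sets are written $SVI(T,C)$ and $LMVI(T,C)$. For convex values, local and global Stampacchia solutions coincide.

**Definition 2.1** ([3]). The map $K$ is *locally reproducible* at $x\in F$ if $x$ has a neighbourhood $U_x$ such that $K(z)\cap U_x=K(x)\cap U_x$ for all $z\in K(x)\cap U_x$.

Any smaller neighbourhood has the same property. We therefore take $U_x$ to be an open ball centred at $x$, and write $P_x:=K(x)\cap U_x$. Note that $P_x\subset F$.

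We say that $K$ satisfies **(A)** if:

1. $F$ is nonempty and closed;
2. $K(x)$ is closed and convex for every $x\in F$;
3. $K$ is lower semicontinuous on $F$, that is, $d(w,K(x_n))\to0$ whenever $x_n\to x$ in $F$ and $w\in K(x)$;
4. $K$ is locally reproducible at every point of $F$.

Nothing is assumed outside $F$. In the examples, $K$ is empty wherever it is not specified.

For $x\in F$ and $p\in X$, set
$$\Gamma(x):=\operatorname{cl}\{x+t(w-x): t\ge0,\ w\in K(x)\},\qquad m_p(x):=d(p,\Gamma(x)).$$
Under (A), $\Gamma(x)$ is the tangent cone of $K(x)$ placed at $x$. It is unchanged if $K(x)$ is replaced by a convex set that agrees with it near $x$. The map $\Gamma$ inherits lower semicontinuity from $K$, so $m_p$ is upper semicontinuous on $F$.

We shall use the following classical facts.

**(F1)** If $a$ is a nearest point to $p$ in a closed convex set $C\not\ni p$, there is $\xi\in X^*$ with $\|\xi\|=1$ and $\langle\xi,u-p\rangle\ge\langle\xi,a-p\rangle=\|a-p\|$ for all $u\in C$. Hence $C$ and its tangent cone placed at $a$ are at the same distance from $p$.

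**(F2)** (Ekeland [12].) Let $Z$ be a closed subset of a Banach space, $g:Z\to\mathbb R$ continuous and bounded below, $z_0\in Z$ and $\eta>0$. There is $y\in Z$ with $g(y)\le g(z_0)$ and $g(y)\le g(z)+\eta\|z-y\|$ for all $z\in Z$.

**(F3)** (Troyanski, see [11].) A reflexive space has an equivalent locally uniformly rotund (LUR) norm $|\cdot|$. This means that $|v_n|\to|v|$ and $|v_n+v|\to2|v|$ imply $v_n\to v$. The norms $(\|\cdot\|^2+\varepsilon|\cdot|^2)^{1/2}$, $\varepsilon>0$, are then also LUR.

**(F4)** (See [18].) A continuous convex function on a reflexive space is Fréchet differentiable on a dense set.

**(F5)** (Tietze–Nakajima, see [17].) A closed, connected, locally convex subset of $\mathbb R^n$ is convex.

## 3 Closed leaves of locally reproducible maps

### 3.1 Definition and relation with the solution concepts

The sets $P_x$ fit together like the plaques of a foliation, from which we borrow a term.

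**Definition 3.1.** A *closed leaf* of $K$ is a nonempty closed convex set $C$ which, for every $x\in C$, agrees with $K(x)$ near $x$.

**Proposition 3.1.** *Let $K$ satisfy (A) and let $C$ be a closed leaf. Then $C\subset F$ and, for every $T:X\rightrightarrows X^*$,*
$$SVI(T,C)=SQVI(T,K)\cap C,\qquad LMVI(T,C)=LMQVI(T,K)\cap C.$$

*Proof.* Let $x\in C$. Since $C$ and $K(x)$ agree near $x$, we have $x\in K(x)$, and the two local Minty conditions at $x$ coincide. Both Stampacchia conditions say that some $x^*\in T(x)$ is nonnegative on $\Gamma(x)-x$. ∎

If $K$ satisfies (A) and is globally reproducible, each $K(x)$ with $x\in F$ is a closed leaf. The local notion allows more varied behaviour.

**Example 3.1.** a) Let $(D_j)$ be a locally finite family of nonempty closed convex sets. On $F=\bigcup_jD_j$ put
$$K(x)=\bigcap\{D_j: x\in D_j\}.$$
Let $U$ be a ball around $x$ meeting only those $D_j$ that contain $x$. For $z\in F\cap U$ we have $K(z)\supset K(x)$, with equality if $z\in K(x)$. Hence (A) holds.

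b) In $\mathbb R^2$, let
$$L_0=D_0=[-1,1]^2,\qquad L_1=[-3,1]\times[-3,-1[,\qquad D_1=[-3,1]\times[-3,3].$$
Obtain $(L_j,D_j)$, $j=2,3,4$, from $(L_1,D_1)$ by successive quarter turns. The $L_j$ partition $[-3,3]^2$. Put $K(x)=D_j\cap\bar B(x,1)$ for $x\in L_j$.

Each $L_j$ is relatively open in $D_j$, which gives local reproducibility. Also $K(x)\subset D_k$ whenever $x\in\operatorname{cl}L_k$, which gives lower semicontinuity. Each outer cell has limit points in another one, in cyclic order, so passing repeatedly from a cell to its boundary need not terminate. The only closed leaf is $L_0$. △

### 3.2 The closed leaf theorem

**Theorem 3.1.** *Let $X$ be reflexive and let $K$ satisfy (A). Assume that $\sup_{x\in F}d(0,K(x))<\infty$, as is the case when $F$ is bounded.*

a) *If $K(x)$ is solid for every $x\in F$, then $K$ has a closed leaf. Moreover, for every $p\in X$,*
$$\sup_{x\in F}d(p,\Gamma(x))=\sup\{d(p,C): C\text{ is a closed leaf of }K\}.\tag{1}$$

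b) *If $K(x)$ is finite-dimensional for some $x\in F$, then $K$ has a closed leaf.*

*Conversely, every nonreflexive Banach space carries a map satisfying (A), with $F$ bounded and solid values on $F$, which has no closed leaf.*

The proof uses four lemmas, in all of which (A) is assumed. The first two produce a point whose tangent cone is farthest from a given $p$. Put
$$\Phi(p):=\sup_{x\in F}m_p(x).$$
Under the boundedness assumption of the theorem, $\Phi$ is finite, convex and $1$-Lipschitz.

**Lemma 3.1.** *Let $X$ be reflexive, $p\in X$, $x\in F$ and $\varepsilon>0$. There is $y\in F$ with*
$$m_p(x)\le m_p(y)\le\|y-p\|\le m_p(y)+\varepsilon.$$

*Proof.* Let $g=\|\cdot-p\|$ and choose $\eta>0$ with $2\eta g(x)\le\varepsilon$. The set $Z=\{z\in F: m_p(z)\ge m_p(x)\}$ is closed. Let $y\in Z$ be given by (F2) with $z_0=x$. Only the last inequality needs proof.

As $\lambda\in\,]0,1]$ decreases to $0$, the closed convex sets $K_\lambda=y+\lambda^{-1}(K(y)-y)$ increase, and their union is dense in $\Gamma(y)$. Let $u_\lambda$ be a nearest point to $p$ in $K_\lambda$. Then $g(u_\lambda)\downarrow m_p(y)$. Also $g(u_\lambda)\le g(y)\le g(x)$, so $\|u_\lambda-y\|\le2g(x)$. For small $\lambda$, the point
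$$z_\lambda=y+\lambda(u_\lambda-y)$$
therefore lies in $P_y$. Thus $z_\lambda\in F$, and $\Gamma(z_\lambda)$ is the tangent cone of $K(y)$ placed at $z_\lambda$.

We claim that $m_p(z_\lambda)\ge g(u_\lambda)$. We may assume $g(u_\lambda)>0$. Take $\xi$ from (F1) for $K_\lambda$ and $u_\lambda$. By homothety, $z_\lambda$ minimizes $\xi$ on $K(y)$, hence on $\Gamma(z_\lambda)$. Since $z_\lambda\in K_\lambda$, every $v\in\Gamma(z_\lambda)$ satisfies
$$\|v-p\|\ge\langle\xi,v-p\rangle\ge\langle\xi,z_\lambda-p\rangle\ge g(u_\lambda).$$
This proves the claim, and so $z_\lambda\in Z$. The choice of $y$ and the convexity of $g$ now give
$$g(y)\le g(z_\lambda)+\lambda\varepsilon\le(1-\lambda)g(y)+\lambda g(u_\lambda)+\lambda\varepsilon.$$
Hence $g(y)\le g(u_\lambda)+\varepsilon$. Let $\lambda\downarrow0$. ∎

**Lemma 3.2.** *Let $X$ be reflexive with an LUR norm, and let $\Phi$ be finite and Fréchet differentiable at $p$. Then some $a\in F$ satisfies*
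$$\|a-p\|=m_p(a)=\Phi(p).\tag{2}$$

*Proof.* Lemma 3.1 provides $y_n\in F$ such that both $m_p(y_n)$ and $\|y_n-p\|$ tend to $\Phi(p)$. Since $F$ is closed and $m_p$ is upper semicontinuous, it suffices to show that $(y_n)$ converges. This is clear if $\Phi(p)=0$, so assume $\Phi(p)>0$.

Let $\xi=\Phi'(p)$, so that $\|\xi\|\le1$. Let $\xi_n$ be a subgradient of $d(\cdot,\Gamma(y_n))$ at $p$. For all $h\in X$,
$$\Phi(p+h)\ge d(p+h,\Gamma(y_n))\ge m_p(y_n)+\langle\xi_n,h\rangle.\tag{3}$$
Consequently, for every $\delta>0$,
$$\delta\|\xi_n-\xi\|\le\Phi(p)-m_p(y_n)+\sup_{\|h\|=\delta}\big[\Phi(p+h)-\Phi(p)-\langle\xi,h\rangle\big].$$
The last term is $o(\delta)$, so $\xi_n\to\xi$.

Taking $h=y_n-p$ in the second inequality of (3) gives $\langle\xi_n,p-y_n\rangle\ge m_p(y_n)$. It follows that $\langle\xi,p-y_n\rangle\to\Phi(p)$ and $\|\xi\|=1$. By reflexivity there is $v$ with $\|v\|=\langle\xi,v\rangle=\Phi(p)$. Then $\|v+(p-y_n)\|\to2\|v\|$, and the LUR property yields $p-y_n\to v$. ∎

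The next two lemmas describe how the sets $P_x$ are continued. A *piece over* an open set $W$ is a relatively closed subset of $W$, possibly empty, which agrees with $K(x)$ near each of its points $x$. Pieces are locally convex subsets of $F$. A *sheet* is a nonempty convex piece over an open convex set. Thus $P_x$ is a sheet over $U_x$, and the closed leaves are the sheets over $X$.

**Lemma 3.3.**

a) *If sheets $C_1,C_2$ over $O_1,O_2$ intersect, then $C_1\cap O_2=C_2\cap O_1$. In particular, distinct closed leaves are disjoint.*

b) *Let $L$ be a piece over $W$, let $O\subset W$ be open and convex, and let $a\in L\cap O$. Then some sheet over $O$ contains $a$.*

*Proof.* a) The nonempty set $C_1\cap C_2$ is closed in the convex set $C_1\cap O_2$. It is also open there, because both sheets agree with $K(x)$ near a common point $x$. Hence $C_1\cap O_2=C_1\cap C_2$, and symmetry gives the result.

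b) Let $C$ be the set of points joined to $a$ by a polygonal line in $L\cap O$. By local convexity, $C$ is open and closed in $L\cap O$, so it is a piece over $O$.

Join two points of $C$ by a polygonal line in $C$, and let $Q\subset O$ be the convex hull of that line. The set $L\cap Q$ is compact, finite-dimensional and locally convex. By (F5), its component containing the line is convex. The segment between the two points therefore lies in $C$. ∎

For $a\in F$, let $\Omega(a)$ be the union of all open convex sets carrying a sheet that contains $a$. By Lemma 3.3 a), these sheets agree on overlaps, so their union is a piece over $\Omega(a)$. Part b) then shows that
$$\text{every open convex }G\text{ with }a\in G\subset\Omega(a)\text{ carries a sheet containing }a.\tag{4}$$

**Lemma 3.4.** *Assume that $K$ has solid values on $F$. Let $C$ be a sheet over $G$, let $a\in C$, and let $y\in\operatorname{cl}G\setminus\Omega(a)$. Then $y\in F$ and $\Gamma(y)\cap G=\varnothing$.*

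*Proof.* We first show that no open set $V\ni y$ carries a piece $P$ with $P\cap G=C\cap V$. Otherwise $C\cup P$ would be a piece over $G\cup V$. This open set contains the compact segment $[a,y]$, hence an open convex neighbourhood of it. Lemma 3.3 b) would then give $y\in\Omega(a)$.

Applying this with $V=X\setminus\operatorname{cl}C$ and $P=\varnothing$ shows that $y\in\operatorname{cl}C\subset F$. Applying it with $V=U_y$ and $P=P_y$, and using Lemma 3.3 a), shows that
$$P_y\cap C=\varnothing.\tag{5}$$

Suppose that $K(y)$ meets $G$. Then there is $w'\in G\cap\operatorname{int}K(y)$, and the segment $]y,w']$ lies in this open set. Hence $P_y\cap G$ is solid. The sheet $C$ is also solid, since it agrees with $K(a)$ near $a$. Choose $w,c$ and $\rho>0$ with
$$B(w,\rho)\subset P_y\cap G,\qquad B(c,\rho)\subset C.$$
For $t\in\,]0,1]$ put $w_t=y+t(w-y)$ and $c_t=y+t(c-y)$. Since $y\in P_y\cap\operatorname{cl}C$, convexity gives
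$$B(w_t,t\rho)\subset P_y\cap G,\qquad B(c_t,t\rho)\subset C.$$

The segment $[c_t,w_t]$ lies in $G$, and $C$ is closed in $G$. By (5), the segment has a last point in $C$, of the form
$$b_t=c_t+\theta(w_t-c_t),\qquad 0<\theta<1.$$
This is a boundary point of $C$. Choose $\xi$ of norm one with $\langle\xi,x-b_t\rangle\le0$ for all $x\in\operatorname{cl}C$. Since $K(b_t)$ is convex and agrees with $C$ near $b_t$, the same inequality holds for all $x\in K(b_t)$.

The inclusion $B(c_t,t\rho)\subset C$ gives $t\rho\le\langle\xi,b_t-c_t\rangle=\theta t\langle\xi,w-c\rangle$, so $\langle\xi,w-c\rangle\ge\rho$. By (5), $b_t\notin B(w_t,t\rho)$, so $(1-\theta)\|w-c\|\ge\rho$. Using also $\langle\xi,y-b_t\rangle\le0$, we obtain
$$t\langle\xi,w-b_t\rangle\ge\langle\xi,w_t-b_t\rangle=(1-\theta)\,t\,\langle\xi,w-c\rangle\ge\frac{t\rho^2}{\|w-c\|}.$$
Thus $d(w,K(b_t))\ge\rho^2/\|w-c\|$ for every $t$. But $w\in K(y)$ and $b_t\to y$ in $F$ as $t\downarrow0$. This contradicts lower semicontinuity, so $K(y)\cap G=\varnothing$.

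Finally, if $\Gamma(y)$ met the open set $G$, then $y+t(u-y)\in G$ for some $u\in K(y)$ and $t>0$. Since $y\in\operatorname{cl}G$, the same would hold for all smaller $t>0$, and $K(y)$ would meet $G$. ∎

*Proof of Theorem 3.1.* a) Assume first that the norm is LUR. We show that **every $a\in F$ satisfying (2) lies on a closed leaf**.

Let $g=\|\cdot-p\|$. By (2), $a$ minimizes $g$ on $K(a)$. If $x_n\in K(a)$ and $g(x_n)\to g(a)$, then convexity gives $\|(x_n-p)+(a-p)\|\ge2g(a)$, so $x_n\to a$. Hence there is $r>\Phi(p)$ with $K(a)\cap B(p,r)\subset U_a$. This intersection is a sheet over $B(p,r)$, so $B(p,r)\subset\Omega(a)$.

Suppose that the closed set $E=X\setminus\Omega(a)$ is nonempty. Then $\tau:=d(p,E)>\Phi(p)$. Choose $\sigma$ and $\eta>0$ with
$$\Phi(p)<\sigma<\tau,\qquad \eta(2\tau+1)<\tau-\sigma.$$
By (F2), there is $y\in E$ with $g(y)\le\tau+1$ such that the open convex set
$$G=\{x\in X: g(x)+\eta\|x-y\|<g(y)\}$$
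is disjoint from $E$. For $x\in\bar B(p,\sigma)$ we have
$$g(x)+\eta\|x-y\|\le\sigma+\eta(2\tau+1)<\tau\le g(y).$$
Thus $a\in\bar B(p,\sigma)\subset G$. By convexity $[a,y[\,\subset G$, so $y\in\operatorname{cl}G$.

Now (4) and Lemma 3.4 give $y\in F$ and $\Gamma(y)\cap G=\varnothing$. Hence $m_p(y)\ge\sigma>\Phi(p)$, contrary to the definition of $\Phi$. Therefore $\Omega(a)=X$, and (4) provides a closed leaf $C\ni a$.

Since $a\in C\subset\Gamma(a)$, we have $d(p,C)=\Phi(p)$. By (F4) and Lemma 3.2, closed leaves exist, and the inequality $\le$ in (1) holds for a dense set of points $p$. The reverse inequality holds for every $p$, by (F1) applied at a nearest point of each closed leaf. Both sides are $1$-Lipschitz, so (1) holds everywhere.

For an arbitrary norm, apply this result to the norms in (F3) and let $\varepsilon\downarrow0$. Neither the cones $\Gamma(x)$ nor the closed leaves depend on the choice of an equivalent norm.

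b) Choose $\bar x\in F$ for which $\dim K(\bar x)$ is least, and let $A$ be the affine hull of $K(\bar x)$. The set
$$F_A=\{x\in F: K(x)\subset A\}$$
is nonempty, and it is closed by lower semicontinuity. By minimality of the dimension, $K(x)$ is solid relative to $A$ for every $x\in F_A$.

If $x\in F_A$ and $z\in P_x$, then the convex set $K(z)$ agrees near $z$ with a subset of $A$, so $z\in F_A$. Hence the map equal to $K$ on $F_A$ and empty elsewhere satisfies the assumptions of a) in $A$, after a translation. Its closed leaves are closed leaves of $K$.

*Converse.* If $X$ is not reflexive, James' theorem [14] gives $\ell\in X^*$ of norm one which does not attain its norm. The solid closed convex sets
$$D_n=\{x\in\bar B(0,1): \langle\ell,x\rangle\ge1-1/n\},\qquad n\ge1,$$
decrease and have empty intersection, so they form a locally finite family. Define $K$ as in Example 3.1 a).

Suppose that $C$ is a closed leaf. Take $x\in C$, say with $K(x)=D_n$, and put $O=\{\ell<1-1/(n+1)\}$. Then $D_n\cap O$ is a sheet over $O$ containing $x$, so $C\cap O=D_n\cap O$ by Lemma 3.3 a). Any $z\in D_n$ with $\langle\ell,z\rangle=1-1/(n+1)$ therefore lies in $\operatorname{cl}(C\cap O)\subset C$. But $K(z)=D_{n+1}$ misses $O$, so it does not agree with $C$ near $z$. ∎

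**Remark 3.1.** The proof indicates where to find a closed leaf. Let $X$ be Euclidean, $F$ compact and the values solid. Lemma 3.1 and compactness give (2) for every $p$. Hence, among the solutions of $x=\operatorname{Proj}_{K(x)}(p)$, any one that is *farthest* from $p$ lies on a closed leaf.

**Corollary 3.1.** *In case a) of Theorem 3.1, a bounded closed convex set $Q$ that meets every closed leaf meets $\Gamma(x)$ for every $x\in F$.*

*Proof.* Otherwise, since $Q$ is weakly compact, some $\xi\in X^*$ satisfies $\alpha:=\sup_Q\xi<\beta:=\inf_{\Gamma(x)}\xi$. Let $p$ minimize $\xi$ on $Q$, and choose $\eta>0$ with $\eta\operatorname{diam}Q<\beta-\alpha$.

Use the equivalent norm $|\langle\xi,\cdot\rangle|+\eta\|\cdot\|$ in (1). The left side is at least $\beta-\langle\xi,p\rangle$. The right side is at most $\alpha-\langle\xi,p\rangle+\eta\operatorname{diam}Q$, a contradiction. ∎

### 3.3 Role of the assumptions

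The map $K(x)=[\lfloor x\rfloor,+\infty[$ on $\mathbb R$ shows that some boundedness is needed. The map $K(x)=[0,1]$ for $x\in\,]0,1[$ shows that $F$ must be closed. Neither has a closed leaf.

The next example shows that lower semicontinuity cannot be replaced by closedness of the graph, nor convexity of the values by local convexity.

**Example 3.2.** Let $v_i=(\cos\frac{2\pi i}3,\sin\frac{2\pi i}3)$ for $i\in\mathbb Z$. Parametrize the boundary $F$ of this triangle by $\gamma(i+s)=(1-s)v_i+sv_{i+1}$. For $x=\gamma(i+s)$ with $0\le s<1$, put
$$K_0(x)=\gamma\big(\big[\,i+(2s-1)^+,\ i+\tfrac{1+s}2\,\big]\big),$$
$$K_1(x)=K_0(x)\cup\gamma\big(\big[\,i+1,\ i+1+\tfrac s2\,\big]\big)\cup\{v_0,v_1,v_2\}.$$
For a small ball $U$ around $x$ and all $z\in[v_i,v_{i+1}]\cap U$, both $K_0(z)\cap U$ and $K_1(z)\cap U$ equal $[v_i,v_{i+1}]\cap U$. So both maps are locally reproducible on the compact set $F$.

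As $s\uparrow1$, we have $K_0(x)\to\{v_{i+1}\}$ and $K_1(x)\to K_1(v_{i+1})$ in the Hausdorff distance. Thus $K_0$ has convex values and a compact graph, while $K_1$ is continuous on $F$ with compact locally convex values.

Let $J$ be the rotation by $\pi/2$. The linear operator $T(x)=\frac12x-Jx$ is strongly monotone, and
$$\langle T(z),v_{i+1}-v_i\rangle\le\tfrac34-\tfrac{\sqrt3}2<0\qquad\text{for all }z\in[v_i,v_{i+1}].$$
The direction $v_{i+1}-v_i$ is feasible at $x$ for both maps. Hence neither problem has a local Stampacchia or Minty solution. △

In infinite dimension, the interior condition cannot be omitted from Theorem 3.1. This is so even if each value is solid relative to a subspace of finite codimension.

**Example 3.3.** In $\ell^2$, let $A_n$ be the closed span of $\{e_k:k\ge n\}$ and $\pi_n$ the orthogonal projection onto $A_n$. Put $s_n(y)=\|\pi_{n+1}y-e_{n+1}\|$ and
$$D_n=\{y\in A_n: s_n(y)^2\le y_n\le1\},\qquad L_n=D_n\cap\{y_n>0\}=D_n\setminus\{e_{n+1}\}.$$
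Since $e_{n+1}\in L_{n+1}$, the sets $L_n$ partition $F=\bigcup_nD_n$. Points of $D_n\subset A_n$ have norm between $1/4$ and $3$. Hence $(D_n)$ is locally finite, and $F$ is closed and bounded.

The function $h(s,r)=s^2-((s-r)^+)^2$ is convex and nondecreasing in $s\ge0$, and $0\le h(s,r)\le2rs$. For $x\in L_n$, define the closed convex set
$$K(x)=\{y\in A_n: h(s_n(y),2\sqrt{x_n})\le y_n\le1\}.$$
On the neighbourhood $U=\{y: y_n>x_n/2,\ s_n(y)<\sqrt{2x_n}\}$ of $x$, we have $K(z)\cap U=D_n\cap U$ for every $z\in D_n\cap U$. So $K$ is locally reproducible.

For lower semicontinuity, let $x^k\to x\in L_n$ and $w\in K(x)$. By local finiteness, there are two cases to consider.

- If $x^k\in L_n$, each point of $]w,e_n+e_{n+1}]$ satisfies the first inequality defining $K(x)$ strictly. It therefore lies in $K(x^k)$ for large $k$.
- If $x^k\in L_{n-1}$, then $x=e_n$ and $r_k:=2(x^k_{n-1})^{1/2}\to0$. The points $w+h(\|w-e_n\|,r_k)e_{n-1}$ lie in $K(x^k)$ for large $k$ and tend to $w$.

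Thus (A) holds. By Lemma 3.3 a), a closed leaf meeting $L_n$ would contain $L_n$, hence $e_{n+1}$. It could not agree near that point with $K(e_{n+1})\subset A_{n+1}$. So there is no closed leaf. △

## 4 Existence and multiplicity results

An operator $T$ is *quasimonotone* on a set if, for $x,y$ in that set, $x^*\in T(x)$ and $y^*\in T(y)$, the inequality $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$. It is *upper sign-continuous* on a convex set if, for $x,y$ in that set,
$$\inf_{z^*\in T(z)}\langle z^*,y-x\rangle\ge0\ \ \forall z\in\,]x,y[\quad\Longrightarrow\quad\sup_{x^*\in T(x)}\langle x^*,y-x\rangle\ge0.$$
As in [3], $T$ is *locally upper sign-continuous* if, near each point, $T\setminus\{0\}$ has an upper sign-continuous submap with nonempty convex weak\*-compact values.

A single-valued $T$ is *pseudomonotone in the sense of Brezis* if $x_n\rightharpoonup x$ and $\limsup\langle T(x_n),x_n-x\rangle\le0$ imply $\langle T(x),x-y\rangle\le\liminf\langle T(x_n),x_n-y\rangle$ for all $y$.

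**Theorem 4.1.** *Let $X$ be reflexive and let $K$ satisfy (A), with $F$ bounded. Assume that the values of $K$ on $F$ are all solid, or that one of them is finite-dimensional. Let $T$ have nonempty values on $F$.*

a) *If $T$ is quasimonotone on $F$, then $LMQVI(T,K)\ne\varnothing$.*

b) *If, in addition, $T$ is locally upper sign-continuous on the convex subsets of $F$, then $SQVI(T,K)\neq\varnothing$.*

c) *If $T:X\to X^*$ is bounded on bounded sets and pseudomonotone in the sense of Brezis, then $SQVI(T,K)\ne\varnothing$.*

*Proof.* Theorem 3.1 gives a closed leaf $C\subset F$, which is convex and weakly compact. On such a set, $LMVI(T,C)\neq\varnothing$ under a), by [5, Proposition 2.1]. Also $SVI(T,C)\ne\varnothing$ under b), by [5, Theorem 2.1], and under c), by [15, Corollary 4.2]. Apply Proposition 3.1. ∎

Parts a) and b) are the conclusions sought in [3, Theorem 4.3]. They also characterize reflexivity: for the nonreflexive example in Theorem 3.1, the constant operator $-\ell$ has no solution of either kind.

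Since every closed leaf contains a solution, the topology of $F$ can force several solutions. We write $\check H^k$ for Čech cohomology with integer coefficients.

**Theorem 4.2.** *Let $X=\mathbb R^n$ and let $K$ satisfy (A), with $F$ compact and solid values on $F$. Suppose that $\check H^k(F)\ne0$ for some $k\ge1$. Then $K$ has at least $k+2$ closed leaves. For every continuous $T:F\to\mathbb R^n$, the set $SQVI(T,K)$ contains $k+2$ affinely independent points.*

*Proof.* Choose one point in each closed leaf, and let $Q$ be the closed convex hull of these points. By the Hartman–Stampacchia theorem [16] and Proposition 3.1, the points can be chosen in $SQVI(T,K)$. It therefore suffices to show that $\dim Q\ge k+1$.

Fix $\varepsilon>0$ and write $Q_\varepsilon=\{x: d(x,Q)\le\varepsilon\}$. By Corollary 3.1, for each $x\in F$ there is $q_x\in Q_\varepsilon\cap\operatorname{int}\Gamma(x)$. Take a simplex in $\Gamma(x)$ containing $q_x$ in its interior. Lower semicontinuity, applied to its vertices, shows that $q_x\in\Gamma(z)$ for all $z\in F$ near $x$. A finite Lipschitz partition of unity now gives a Lipschitz map $q:F\to Q_\varepsilon$ with $q(x)\in\Gamma(x)$.

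Since $P_x\subset F$, the vector $q(x)-x$ belongs to the contingent cone of $F$ at $x$. By Nagumo's theorem [2], the equation $\dot x=q(x)-x$ defines a continuous semiflow $\varphi_t$ on $F$. Moreover,
$$\varphi_t(x)=e^{-t}x+\int_0^te^{s-t}q(\varphi_s(x))\,ds\ \in\ e^{-t}x+(1-e^{-t})Q_\varepsilon.$$
For large $t$, the identity of $F$ is thus homotopic in $F$ to a map into $F\cap Q_{2\varepsilon}$. Hence the restriction $\check H^k(F)\to\check H^k(F\cap Q_{2\varepsilon})$ is injective for every $\varepsilon$.

By continuity of Čech cohomology, $\check H^k(F)\to\check H^k(F\cap Q)$ is injective. By Alexander duality, $\check H^k$ vanishes on compact subsets of $\mathbb R^k$ (see [19] for both facts). Therefore $\dim Q\ge k+1$. ∎

**Example 4.1.** The bound is attained for every $k$. Let $\Delta\subset\mathbb R^{k+1}$ be a simplex with barycentric coordinates $\lambda_0,\dots,\lambda_{k+1}$, and let $0<\delta<1/(k+2)$. Apply Example 3.1 a) to $D_j=\{x\in\Delta:\lambda_j(x)\le\delta\}$. The values are solid, and $F$ is homotopy equivalent to the $k$-sphere.

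Let $T\equiv\xi$, where $\xi$ takes distinct values at the vertices. At a solution only one coordinate can exceed $\delta$, since otherwise a small transfer between two such coordinates would decrease $\xi$. The solutions are therefore the minimizers of $\xi$ on the $k+2$ parallelotopes $\bigcap_{j\ne i}D_j$. Their edges are parallel to edges of $\Delta$, so each has exactly one minimizer. △

## 5 Stability of solutions

Quantitative stability of local solutions is proposed in [3] as a direction for further work. For strongly monotone quasi-variational inequalities, it is usually obtained by assuming that $K$ varies slowly (see, e.g., [21]). Under (A) no such assumption is needed. The next result also needs no boundedness or interior condition, so it applies to Example 3.3.

**Theorem 5.1.** *Let $X$ be reflexive and let $K$ satisfy (A). Let $T:X\to X^*$ be continuous, with $\langle T(x)-T(y),x-y\rangle\ge\mu\|x-y\|^2$ for some $\mu>0$ and all $x,y$. Then $SQVI(T,K)\ne\varnothing$ and*
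$$d\big(x,SQVI(T,K)\big)\le\frac1\mu\,d\big(-T(x),N_{K(x)}(x)\big)\qquad\text{for all }x\in F,$$
*where $N_{K(x)}(x)$ is the normal cone. In particular, $f\mapsto SQVI(T-f,K)$ is $\mu^{-1}$-Lipschitz on $X^*$ for the Hausdorff distance.*

*Proof.* Fix $x\in F$ and $\nu\in N_{K(x)}(x)$. Put $r=T(x)+\nu$ and $c=\|r\|/\mu$. The set
$$Z=\{(y,s)\in X\times[0,1]: y\in SQVI(T-sr,K),\ \|y-x\|\le c(1-s)\}$$
contains $(x,1)$. It is closed, because $F$ is closed, $T$ is continuous and $K$ is lower semicontinuous. Apply (F2) to the function $(y,s)\mapsto s$, with the sum norm and $\eta<1/(1+c)$. Let $(y,s)$ be the resulting point.

Suppose that $s>0$. For $0\le s'<s$, the continuous strongly monotone problem $SVI(T-s'r,K(y))$ has a solution $y'$ [16, Chapter III]. Adding the inequalities for $y$ and $y'$ gives $\|y'-y\|\le c(s-s')$.

For $s'$ close to $s$, it follows that $y'\in P_y$. Then $K(y')$ agrees with $K(y)$ near $y'$, so $(y',s')\in Z$. The choice of $(y,s)$ yields $s-s'\le\eta(1+c)(s-s')$, which is impossible.

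Thus $s=0$, so $y\in SQVI(T,K)$ and $\|y-x\|\le\|T(x)+\nu\|/\mu$. Take the infimum over $\nu$. The last assertion follows by applying the bound for $T-f$ at a solution for $T-f'$. ∎

## 6 Applications to generalized Nash games

Let $X=X_1\times\dots\times X_M$ be reflexive. Player $i$ minimizes $\theta_i(\cdot,x_{-i})$ over $K_i(x_{-i})\subset X_i$, and we put $K(x)=\prod_iK_i(x_{-i})$. For such maps, local reproducibility becomes global reproducibility on every closed leaf.

**Theorem 6.1.** *Suppose that $K$ satisfies the assumptions of Theorem 4.1. Then there are nonempty weakly compact convex sets $C_i\subset X_i$ such that*
$$K_i(x_{-i})=C_i\qquad\text{for all }x\in C_1\times\dots\times C_M\text{ and all }i.$$
*Consequently, for any cost functions, every Nash equilibrium of the game with strategy sets $C_i$ is a generalized Nash equilibrium of the original game. One exists if each $\theta_i$ is weakly continuous on $F$ and quasiconvex in $x_i$.*

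*Proof.* Let $C$ be a closed leaf. By (F1), $C=\bigcap_{x\in C}\Gamma(x)$. Each $\Gamma(x)$ is a product, being a tangent cone of a product of convex sets. Hence $C=\prod_iC_i$, with weakly compact convex factors.

Fix $x\in C$ and $i$. For $u\in C_i$, the sets $C$ and $K(u,x_{-i})$ agree near $(u,x_{-i})$. Taking slices in the $i$th variable shows that $C_i$ and $K_i(x_{-i})$ agree near $u$. Thus $C_i$ is a nonempty open and closed subset of the convex set $K_i(x_{-i})$, and the two sets are equal.

The second assertion follows at once. The third is the Debreu–Fan–Glicksberg theorem for continuous quasiconvex games on compact convex sets (see [13]), applied in the weak topology. ∎

## 7 Conclusions

Under the assumptions of Theorem 3.1, a locally reproducible quasi-variational inequality contains an ordinary variational inequality on a closed convex set that does not depend on the operator. This transfers existence theorems from variational inequalities and Nash games, and it relates the number of solutions to the topology of the feasible set.

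One case remains open. When the values are infinite-dimensional and not solid, closed leaves may fail to exist (Example 3.3), although strongly monotone problems are still solvable (Theorem 5.1). We do not know whether (A) and boundedness of $F$ suffice in that case for every continuous monotone operator.
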